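# Path Length of the Generalized Nash Equilibrium in Prosumer Energy Trading Games with Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for online equilibrium tracking in peer-to-peer energy markets are stated in terms of the path length of the equilibrium, which is assumed to be small. With storage this is not an assumption on the data, because each equilibrium changes the constraints of the next game. This paper asks whether slowly varying loads keep the path length small. We study the quadratic trading game of Xie et al., with feasible stage games and batteries that follow the variational equilibrium. We prove that the path length is at most a constant times the sum of the battery power ratings and the variation of the data. For net powers, the constant is $2^{O(n^2\log n)}$ and depends only on the number $n$ of decision variables. If the limits on total grid exchange are never reached, it is polynomial in the network size and linear in a ratio of cost coefficients. In general an exponential constant is unavoidable: we construct lossless markets, with extreme cost ratios, that amplify the variation of a periodic load by $2^{\Omega(n)}$.

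## I. Introduction

Prosumers with generation and storage can trade in peer-to-peer (P2P) markets, whose outcome is commonly modeled as a generalized Nash equilibrium (GNE) [1], [2]. Loads change from minute to minute, so this equilibrium has to be tracked online. The difficulty of tracking is measured by the path length $\Phi_T$, the total distance that the equilibrium travels in $T$ steps.

Existing tracking results take this motion as given. The regret bounds of [1], [3], [4] are functions of $\Phi_T$, and [5] assumes a bound on the drift per step. Feedback equilibrium seeking [6] admits a dynamic plant, but requires a stable one with a steady-state map, which a battery does not have. The stability of markets whose bids depend on stored energy is studied in [7]. Xie et al. [1, Remark 2] interpret their hypothesis on $\Phi_T$ as mainly a restriction on load fluctuation, without proof.

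This interpretation needs an argument. When a battery fills, the equilibrium jumps even at constant load. The jump shifts power to other batteries, which later fill or empty in turn. Lipschitz sensitivity of the stage game only bounds $\Phi_T$ by load variation plus battery throughput, and throughput can be much larger. For example, a battery serving a square wave of amplitude $\epsilon$ and period $1/\epsilon$ has throughput of order $\epsilon T$, while the load variation is of order $\epsilon^2T$. Lipschitz estimates for reflected dynamics, such as [8], control the state. Here we need the variation of its *velocity*.

This paper determines how $\Phi_T$ depends on the data in the game of [1], assuming that the batteries follow the equilibrium and every stage game is feasible. To our knowledge, no bound linear in the variation of the data was previously known for such a market. The contributions are the following.

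- We prove such a bound with no constraint qualification, small-gain condition or restriction on congestion. For net powers, its constant depends only on the dimension $n$ (Theorem 1).
- We give a polynomial constant when the limits on total grid exchange are never reached. All other constraints may bind (Theorem 2).
- We show that any constant depending only on $n$ must be exponential, even for lossless batteries on a sparse graph (Theorem 3).

Section II states the game and the question. Section III gives the bounds, Section IV constructs the market with exponential amplification, and Section V concludes. Theorem 1 is proved in the Appendix.

*Notations:* $[y]_I$ is the projection of $y$ onto a closed interval $I$, and $y^\pm=\max\{\pm y,0\}$. For a sequence $y(1),\dots,y(T+1)$, we write $\operatorname{Var}(y)=\sum_{t=1}^T\|y(t+1)-y(t)\|_1$.

## II. Problem Formulation

### A. Network and prosumer model

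The model is that of [1]. Prosumers $1,\dots,N$ trade over a connected graph with edge set $\mathcal E$. At time $t$, prosumer $i$ chooses generation $p_i^g$, charging power $p_i^c\in[0,\bar p_i^c]$, discharging power $p_i^d\in[0,\bar p_i^d]$, grid import $p_i^{mg}$, and purchases $p_{ij}^{tr}$ from its neighbors. The joint decision $x$ has dimension $n=4N+2|\mathcal E|$.

Generation lies in a fixed interval, and each purchase lies in a fixed interval containing zero. With $u_i=p_i^c-p_i^d$, the other constraints are

$$p_i^g+p_i^{mg}+\sum_jp_{ij}^{tr}=p_i^l(t)+u_i,\qquad p_{ij}^{tr}+p_{ji}^{tr}=0,\tag{1}$$

$$M:=\sum_ip_i^{mg}\in[p^{mg,\min},p^{mg,\max}],\tag{2}$$

$$s_i(t+1)=s_i(t)+\frac{\Delta t}{e_i^{cap}}\Big(\eta_i^cp_i^c-\frac{p_i^d}{\eta_i^d}\Big)\in[s_i^{\min},s_i^{\max}].\tag{3}$$

Here $p_i^l$ is the net load and $s_i$ is the state of charge. We call $\rho_i=\eta_i^c\eta_i^d$ the round-trip efficiency. As in [1], simultaneous charging and discharging is allowed.

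### B. Energy trading game

The cost of prosumer $i$ is

$$J_{i,t}=a_i^g(p_i^g)^2+b_i^gp_i^g+a_i^c(p_i^c)^2+a_i^d(p_i^d)^2+c_tp_i^{mg}M+\sum_j\big[a^{tr}(p_{ij}^{tr})^2+d_{ij}p_{ij}^{tr}\big],$$

where $d_{ij}=d_{ji}$. The variational GNE (v-GNE) solves the variational inequality of the pseudo-gradient over the joint feasible set.

This set depends on $s(t)$, so a benchmark sequence must specify which state it uses. We take the self-consistent choice. The *equilibrium path* $x^*(t)$ is the v-GNE at state $s(t)$, and $s(t+1)$ is obtained from $x^*(t)$ by (3).

**Assumption 1.** The coefficients $a_i^g,a_i^c,a_i^d,a^{tr},c_t$ are positive, and $\eta_i^c,\eta_i^d\in(0,1]$. The initial state is within its limits. The stage games along the path are feasible for $t=1,\dots,T+1$.

### C. Path length and variation of the data

Let $x^{net}$ be $x^*$ with each pair $(p_i^c,p_i^d)$ replaced by $u_i$. Define

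$$\Phi_T=\sum_{t=1}^T\|x^*(t+1)-x^*(t)\|_2,\qquad \Psi_T=\operatorname{Var}(x^{net}).$$

Let $Q$ bound $\sum_i|p_i^{mg}(t)|$ along the path. By (1), the loads and power limits provide such a bound. Put

$$v_t=\|p^l(t+1)-p^l(t)\|_1+4Q\Big|\ln\frac{c_{t+1}}{c_t}\Big|,\qquad V_T=\sum_{t=1}^Tv_t,\qquad P=\sum_i(\bar p_i^c+\bar p_i^d).$$

For constant $c_t$, the quantity $V_T$ is simply the load variation. We ask whether $\Phi_T=O(P+V_T)$, and with what constant.

### D. Structure of the v-GNE

**Lemma 1.** The v-GNE is unique. A feasible profile is the v-GNE if and only if there are prices $\pi_0,\dots,\pi_N$ such that

$$p_i^g=\Big[\frac{\pi_i-b_i^g}{2a_i^g}\Big],\quad p_{ij}^{tr}=\Big[\frac{\pi_i-\pi_j}{4a^{tr}}\Big],\quad p_i^{mg}=\frac{\pi_i-\pi_0}{c_t},\quad M=\Big[\frac{\pi_0}{c_t}\Big],\tag{4}$$

and each battery minimizes $a_i^c(p_i^c)^2+a_i^d(p_i^d)^2+\pi_iu_i$ over its own constraints. The brackets project onto the admissible intervals.

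*Proof.* Omit the terms $c_tp_i^{mg}M$ from $\sum_iJ_{i,t}$ and add $\frac{c_t}2\big(\sum_i(p_i^{mg})^2+M^2\big)$. The result is strictly convex, and its gradient is the pseudo-gradient. The v-GNE is therefore its minimizer over a polyhedron. Substitute $p_{ji}^{tr}=-p_{ij}^{tr}$, which cancels the terms in $d_{ij}$. The stated conditions are the KKT conditions, with multipliers for power balance and for $M=\sum_ip_i^{mg}$. ∎

We regard (4) as a flow network on the prosumers, a hub $0$, and a ground node of price zero. Generation flows from ground to $i$, trade from $j$ to $i$, $M$ from ground to $0$, and $p_i^{mg}$ from $0$ to $i$. The last two kinds are the *grid arcs*.

Let $A$ be the incidence matrix without the ground row, so that $Az$ lists the net inflows of a flow $z$. Every arc obeys a law

$$z_e=\big[((A^{\mathsf T}\pi)_e-b_e)/r_e\big]_{I_e},\qquad r_e>0.\tag{5}$$

Next consider one battery and drop its index. Constraint (3) reads $-h^-\le\rho p^c-p^d\le h^+$, where $h^+$ and $h^-$ are the distances from $s$ to its upper and lower limits, multiplied by $\eta^de^{cap}/\Delta t$. Let $U(s,\pi)$ be the optimal net power and $s'$ the resulting state. For $\pi<0$, set

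$$\psi(\pi)=\min\{-\pi/(2a^c),\bar p^c\},\qquad\psi_0(\pi)=\min\{-\pi/r^0,\bar w\},$$

where $r^0=2(a^c+\rho^2a^d)/(1-\rho)^2>2a^c$ and $\bar w=(1-\rho)\min\{\bar p^c,\bar p^d/\rho\}$. If $\rho=1$, set $\psi_0=0$. Let $\underline a$ be the smallest of all the coefficients $a_i^c,a_i^d$.

**Lemma 2.** The battery response has the following properties.

1. If $\pi\ge0$, then $p^c=0$ and $p^d=\min\{\pi/(2a^d),\bar p^d,h^-\}$.
2. If $\pi<0$, then $\rho p^c-p^d=\min\{\rho\psi,h^+\}$, and either $(p^c,p^d)=(\psi,0)$ or $s'=s^{\max}$. Moreover, $U$ is nondecreasing in $h^+$, lies in $[\psi_0,\psi]$, and equals $\psi_0$ when $h^+=0$.
3. $U(s',\pi)$ lies between $0$ and $U(s,\pi)$.
4. $U(s,\cdot)$ is nonincreasing and $1/\underline a$-Lipschitz.

*Proof.* For 1), a point with $p^c>0$ is improved by replacing it with $(0,(p^d-\rho p^c)^+)$.

For 2), omit the lower state constraint. If $\rho\psi\le h^+$, the optimum is $(\psi,0)$. Otherwise the upper constraint binds, with a multiplier $\nu\ge0$, and

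$$p^c=\Big[\frac{-\pi-\rho\nu}{2a^c}\Big]_{[0,\bar p^c]},\qquad p^d=\Big[\frac{\pi+\nu}{2a^d}\Big]_{[0,\bar p^d]}.$$

The omitted constraint holds in both cases. Both $\rho p^c-p^d$ and $p^c-p^d$ are nonincreasing in $\nu$, so $U$ is nondecreasing in $h^+$. For $h^+=0$, substituting $p^d=\rho p^c$ gives $U=\psi_0$.

Statement 3) follows because $h^-$ does not increase in case 1), and $h^+$ does not increase in case 2). For 4), adding the optimality inequalities at two prices gives $-\Delta\pi\,\Delta u\ge2a^c(\Delta p^c)^2+2a^d(\Delta p^d)^2\ge\underline a(\Delta u)^2$. ∎

The next lemma reduces the problem to net powers. Put $\chi_i=\rho_i/(1-\rho_i)$ for a lossy battery and $\chi_i=0$ for a lossless one, and let $\chi=\max_i\chi_i$.

**Lemma 3.** $\Phi_T\le(1+4\chi)\Psi_T+2\chi P$.

*Proof.* For one battery, let $\omega=\min\{p^c,p^d\}$, so that $p^c=u^++\omega$ and $p^d=u^-+\omega$. A lossless battery has $\omega=0$.

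For a lossy battery, Lemma 2 gives $\omega\le\chi_iu^+$, with equality when the battery is full. Also, $\omega(t)>0$ implies that it is full at $t+1$. Hence the ratio $\omega/(\chi_iu)\in[0,1]$ is nondecreasing on each maximal run of times with $u>0$. It follows that

$$\operatorname{Var}(\omega)\le\chi_i\Big(\operatorname{Var}(u^+)+\sum_{\text{runs}}\max u\Big)\le\chi_i\big(2\operatorname{Var}(u)+\bar p^c\big).$$

Now use $\operatorname{Var}(p^c)+\operatorname{Var}(p^d)\le\operatorname{Var}(u)+2\operatorname{Var}(\omega)$ and sum over batteries. ∎

A factor of order $\chi$ is necessary. A full battery that must absorb a surplus $\epsilon$ on its own does so with $p^d=\chi_i\epsilon$.

## III. Path Length Analysis

### A. A bound for every market

**Theorem 1.** There is a number $\Gamma_n=2^{O(n^2\log n)}$, depending only on $n$, such that under Assumption 1,

$$\Psi_T\le\Gamma_n(P+V_T),\qquad\Phi_T\le(1+6\chi)\Gamma_n(P+V_T).$$

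The proof is in the Appendix. The constant $\Gamma_n$ does not depend on costs, limits, capacities, efficiencies or the sampling time.

**Remark 1.** Power balance gives $\operatorname{Var}(p^l)\le\sqrt n\,\Phi_T$. For a fixed market with constant $c_t$, the quantities $1+\Phi_T$ and $1+V_T$ are therefore within constant factors of each other. In particular, the path length is sublinear exactly when the load variation is. Any regret estimate that is nondecreasing in this $\Phi_T$ can now be restated in terms of the data.

### B. A polynomial bound when the grid limits are slack

**Theorem 2.** Suppose that Assumption 1 holds and that $p^{mg,\min}<M(t)<p^{mg,\max}$ for all $t$. Let $\kappa=(N+1)\max_tc_t/\underline a$. Then each coordinate of $x^{net}$ has variation at most $2(1+\kappa)(P+V_T)$. Consequently,

$$\Psi_T\le2n(1+\kappa)(P+V_T).$$

The proof shows that a fixed fraction of the power released by a saturating battery escapes to the grid. Paying for interactions with a decreasing functional is an idea familiar from Glimm [9].

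*Proof.* Fix $t$, and put $\delta=\pi(t+1)-\pi(t)$ and $c=\max\{c_t,c_{t+1}\}$. Taking secant slopes in (5) gives

$$z_e(t+1)-z_e(t)=k_e(A^{\mathsf T}\delta)_e+\varepsilon_e,\qquad k_e\ge0.$$

On the grid arcs we may take $k_e=1/c$. The remainder $\varepsilon$ is supported on those arcs and satisfies $\|\varepsilon\|_1\le2Q|\ln(c_{t+1}/c_t)|$.

Let $\tilde u_i=U_i(s_i(t+1),\pi_i(t))$. By Lemma 2,

$$w_t:=\|u(t)-\tilde u\|_1=\|u(t)\|_1-\|\tilde u\|_1,\qquad u_i(t+1)=\tilde u_i-\sigma_i\delta_i,$$

with $0\le\sigma_i\le1/\underline a$. Subtracting the balance equations, with zero load and storage at the hub, yields

$$\mathbf L\delta=\xi:=p^l(t+1)-p^l(t)+\tilde u-u(t)-A\varepsilon,$$

where $\mathbf L=A\operatorname{diag}(k)A^{\mathsf T}+\operatorname{diag}(\sigma)$ and $\|\xi\|_1\le v_t+w_t$.

The matrix $\mathbf L$ is positive definite and has nonpositive off-diagonal entries, so its inverse is nonnegative. Thus $h=\mathbf L^{-1}|\xi|\ge|\delta|$ entrywise. Summing the rows of $\mathbf Lh=|\xi|$ gives

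$$\sum_i\sigma_ih_i+h_0/c\le\|\xi\|_1.$$

The hub row gives $\sum_{i\ge1}h_i\le(N+1)h_0$, and hence $\sum_i\sigma_ih_i\le\kappa h_0/c$. Together these imply $\sum_i\sigma_i|\delta_i|\le\frac\kappa{1+\kappa}(v_t+w_t)$. Therefore

$$\|u(t+1)\|_1\le\|u(t)\|_1+v_t-\frac{v_t+w_t}{1+\kappa},$$

and summation gives $\sum_t(v_t+w_t)\le(1+\kappa)(P+V_T)$.

Finally, view $\sigma_i\delta_i$ as a flow from ground to $i$. Together with the flows $k_e(A^{\mathsf T}\delta)_e$, it runs from lower to higher values of $\delta$. The combined flow is acyclic and has net inflows $\xi$, so no arc carries more than $\|\xi\|_1$. Each coordinate of $x^{net}$ thus changes by at most $2(v_t+w_t)$ at step $t$. ∎

### C. Exponential amplification

**Theorem 3.** For each integer $q\ge0$ there is a market satisfying Assumption 1 for all $T$, with $37q+4$ prosumers, $48q+3$ trading edges, lossless batteries, constant $c_t$ and a periodic load, such that

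$$\liminf_{T\to\infty}\frac{\Phi_T}{P+V_T}\ge\frac{2^q}5.$$

The grid limits of this market are never reached.

**Remark 2.** Here $n=O(q)$, so $\Gamma_n$ cannot be replaced by $2^{o(n)}$. The example also shows that $\kappa$ cannot be removed from Theorem 2. It is a worst-case construction: its period is very long, and Theorem 2 forces its $\kappa$ to be exponentially large.

## IV. Case Study: A Market with Exponential Amplification

This section proves Theorem 3. We first build a schedule in which power is repeatedly handed from battery to battery, and then realize it as an equilibrium path. The recursion is in the tradition of bad instances for network algorithms [10]. The additional difficulty here is that the same power must be reused.

### A. The schedule

A *line* is a path graph whose nodes carry fixed loads with sum zero. Each edge is oriented and has a threshold $\theta$ and a height $D>0$. Node prices $y$ are *compatible* with a flow $f$ if the price increment along each edge is

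- $0$ when $f<\theta$,
- $D$ when $f>\theta$,
- any value in $[0,D]$ when $f=\theta$.

*Terminals*, which are sinks or sources, are attached to the nodes. Terminal $i$ has a size $\mu_i>0$ and an offset $o_i$. Its *level* $Y_i$ is the price of its node plus $o_i$.

A *state* is a set of active terminals whose sinks and sources have equal total size. Active sinks withdraw their size and active sources inject it, which determines the flows. A *move* passes to another state by changing only sinks or only sources. A move of sinks is *legal* if, for some prices compatible with the state before the move, every entering sink has a strictly higher level than every active sink. A move of sources is legal if, likewise, every entering source has a strictly lower level than every active source.

**Lemma 4.** For each $q\ge0$ there is a line with $11q+1$ nodes and $15q+3$ terminals, and a sequence of legal moves, with these properties.

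1. Each source is assigned to the left or the right end of the line. All active sources are left sources in the first state and right sources in the last.
2. In every state, the active sinks have total size $3^q$.
3. One source of size $1$ enters at least $6^q$ times.

*Proof.* For $q=0$, take one node, one sink, a left source of offset $0$ and a right source of offset $-1$, all of size $1$. The only move replaces the left source by the right one.

Suppose that a line for $q$ is given, with ends $L,R$, and put $\mu=3^q$. Let $B$ exceed the sum of its heights plus its largest absolute offset. With the normalization $y_L=0$, all its compatible prices and levels lie in $(-B,B)$, whatever the flows.

*The new line.* Extend the old one to

$$l_0-l_1-\cdots-l_5-L\ \cdots\ (R=r_5)-r_4-\cdots-r_0.$$

The edges $l_{j-1}\to l_j$ and $r_{j-1}\to r_j$ have threshold $\mu$ and height $9B$. The edge $L\to l_5$ has threshold $0$ and height $7B$. Put fixed loads $\mu$ at $l_0$ and $-\mu$ at $r_0$. Move the old left sources to $l_0$ and the old right sources to $r_0$, keeping their offsets. Add the following terminals, where $k=0,\dots,5$.

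| Terminal | Node | Size | Offset |
|---|---|---|---|
| sink $\alpha_k$ | $l_k$ | $\mu$ | $-6B+kB/6$ |
| sink $\varphi$ | $l_5$ | $\mu$ | $-5B$ |
| sink $\beta_k$ | $r_k$ | $\mu$ | $-3B+kB/6$ |
| source $S_L$ | $l_0$ | $2\mu$ | $B$ |
| source $S_R$ | $r_0$ | $2\mu$ | $-2B$ |

Until the final move, the active terminals will be $S_L$, one $\alpha_k$, one $\beta_{k'}$, old sources of total size $\mu$, and either $\varphi$ or old sinks of total size $\mu$.

Let $\lambda\in[0,\mu]$ be the total size of the active old left sources. The flow on $l_{j-1}\to l_j$ is $\lambda+\mu\mathbf 1_{j\le k}$, and the flow on $r_{j-1}\to r_j$ is $\mu-\lambda+\mu\mathbf 1_{j\le k'}$. The flow on $L\to l_5$ is $\mu-\lambda$ if $\varphi$ is active and $-\lambda$ otherwise. We may therefore use the prices

$$y_{l_j}=7B\iota-9B(k-j)^+,\qquad y_{r_j}=y_R-9B(k'-j)^+.\tag{6}$$

Here $\iota=0$ is allowed when the flow on $L\to l_5$ is nonpositive, and $\iota=1$ when it is nonnegative.

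*Rounds.* In round $k=0,\dots,5$, perform the old sequence with $\alpha_k$ and $\beta_k$ active and with $\iota=0$. The old edges carry their old flows, and the old sinks keep their levels. The sinks $\alpha_k,\beta_k$ lie below $-B$. All old source levels are shifted by $-9kB$, and $S_L$ lies above them. Every old move thus remains legal.

*Resets.* After round $k\le4$ we have $\lambda=0$. Make the following three moves.

(i) Replace the old sinks and $\alpha_k$ by $\varphi$ and $\alpha_{k+1}$. Before this move the flow on $L\to l_5$ is zero, so take $\iota=1$. Then $Y_\varphi>Y_{\alpha_{k+1}}>Y_{\alpha_k}\ge B$, while all other active sinks lie below $B$.

(ii) Replace the active old sources by those of the old first state. Take $\iota=1$. The entering levels are below $7B-9(k+1)B+B=-9kB-B$. The active old sources lie above this value. The source $S_L$ shares a node with the entering sources and has a larger offset.

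(iii) Replace $\varphi$ and $\beta_k$ by $\beta_{k+1}$ and the sinks of the old first state. Now $\lambda=\mu$, so take $\iota=0$. Then $Y_{\alpha_{k+1}}<Y_\varphi<Y_{\beta_k}<Y_{\beta_{k+1}}<-B$, and all old sinks lie above $-B$.

All three moves are legal, and they lead to the first state of round $k+1$.

After round $5$, replace $S_L$ by $S_R$. With $\iota=0$, the level of $S_R$ is below $-46B$ and all active sources lie above $-46B$, so this move is legal too. The total size has tripled, and the old sequence has been performed six times. ∎

### B. Realization as an equilibrium path

We prescribe prices and decisions that satisfy the conditions of Lemma 1, and then define the loads by (1).

*Signs of the levels.* Subtract a large constant from all sink offsets and add it to all source offsets. Legality is unaffected. Sink offsets become negative, source offsets become positive, and every sink level lies below every source level. Shifting the prices that witness each move, we obtain for each state compatible prices such that

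$$\begin{aligned}&Y_i<0\ \text{ for active sinks and for sources about to enter},\\&Y_i>0\ \text{ for active sources and for sinks about to enter}.\end{aligned}\tag{7}$$

In the last state no terminal is about to enter.

Prepend two phases. In the first, no terminal is active. In the second, only the sinks of the first state are active. In both, the line carries the flows of the first state, and each missing terminal is imitated by a load change at its node. A large positive price shift gives (7) in the first phase, and a large negative one gives it in the second. Counting these two and the states of Lemma 4, let there be $J$ phases, repeated cyclically.

*The trading graph.* Set $4a^{tr}=2a_i^c=2a_i^d=r$, with $r$ small, and fix all generation at zero. Infinite limits below stand for finite limits that are never reached. Each line node becomes a prosumer with zero battery power limits.

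Replace each line edge $v\to w$ by a triangle with one further such prosumer $a$. The link $v\to w$ has limits $(-\infty,0]$, the link $v\to a$ has limits $[0,\infty)$, and the link $a\to w$ is unconstrained. Let the last link carry $D/r$ more than the second. Up to constants that are absorbed in the loads, (4) then gives the edge law

$$f=\theta-\frac{\tau^-}r+\frac{(\tau-D)^+}{2r},\qquad\tau=\pi_w-\pi_v.$$

Every prescribed flow is therefore realized exactly, with prices within $O(r)$ of the compatible ones. For small $r$, the inequalities (7) still hold, with $|Y_i|\ge2r\mu_i$.

Each terminal $i$ becomes a prosumer with a lossless battery and $\bar p_i^c=\bar p_i^d=\mu_i$. A sink is fed from its node by a link with limits $[o_i/r,\infty)$. Up to a constant, this link carries $(\pi_i-Y_i)^+/r$. A source feeds its node by a link with limits $[-o_i/r,\infty)$, which carries $(Y_i-\pi_i)^+/r$ up to a constant. Altogether there are $37q+4$ prosumers and $48q+3$ edges.

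*Timing.* Let phase $j$ last $E^{J-j}$ steps, where $E\ge2$ is a large integer. Initially all sinks are full and all sources are empty. If terminal $i$ enters at phase $j+1$ and then stays active for $T'$ steps, put

$$\epsilon_i=\mu_iT'/E^{J-j}\le\mu_i/(E-1).$$

During phase $j$, prescribe the following for each sink.

| Status | Price $\pi_i$ | Net power $u_i$ | Link flow above its constant |
|---|---|---|---|
| active | $Y_i+r\mu_i$ | $\mu_i$ | $\mu_i$ |
| about to enter | $r\epsilon_i$ | $-\epsilon_i$ | $0$ |
| otherwise | $\min\{Y_i,0\}$ | $0$ | $0$ |

For a source, reverse the signs of $\pi_i$, $Y_i$ and $u_i$.

With large enough capacities, a sink discharges before entering exactly the energy that it will absorb while active. It is thus full precisely when it is due to leave, and it stays full until its next preparation. Sources behave symmetrically. By (7) and Lemma 2, every prescribed battery power is the optimal response. After phase $J$ the initial state is restored.

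*The grid and the loads.* Set $\pi_0=\sum_{i\ge1}\pi_i/(N+1)$, and define the imports by (4) with $c_t=c$ and wide grid limits. Then $M=\pi_0/c$, as required. The prices are bounded independently of $c$ and $E$, so the imports tend to zero as $c\to\infty$. Define the loads by (1). By Lemma 1, the prescribed sequence is the equilibrium path.

The loads are constant within each phase. They differ from a fixed vector only by the imitated terminals, the terms $\pm\epsilon_i$ and the imports. The imitated terminals contribute at most $4\cdot3^q$ to the variation per period. For large $E$ and $c$, the rest contributes at most $1$.

Thus $V_T$ grows by at most $5\cdot3^q$ per period. The discharging power of the source in Lemma 4, item 3, jumps from $0$ to $1$ at least $6^q$ times per period. This proves Theorem 3. ∎

## V. Conclusion

In the trading game of [1], the path length of the equilibrium is at most linear in the variation of the data, although storage couples successive games. For net powers, the best constant that depends only on the dimension lies between $2^{\Omega(n)}$ and $2^{O(n^2\log n)}$. Slack grid limits and moderate cost ratios make the constant polynomial. We have not determined the exact exponent, or whether a bound polynomial in $n$ and $\kappa$ holds when the grid limits bind.

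## Appendix: Proof of Theorem 1

The first lemma represents the batteries by arcs.

**Lemma 5.** The network (5) can be extended to a network with $m\le2n$ arcs, flows $z(t)$ and prices $\pi(t)$ having the following properties.

1. $Az(t)$ equals $p^l(t)$ at the prosumers and zero at the other nonground nodes. Each of $u_i^+$ and $u_i^-$ is the flow of an arc with $r_e>0$.
2. Each battery has two *gated* arcs, both incident to ground. Their flows lie in $[0,\bar p_i^c]$ and $[0,\bar p_i^d]$, and at most one is nonzero at a time.
3. Each arc satisfies $z_e(t)\in I_e$ and $(A^{\mathsf T}\pi(t))_e=b_e+r_ez_e(t)+\nu_e(t)$, with $r_e\ge0$. If $\nu_e(t)<0$, then $z_e(t)=\min I_e$. If $\nu_e(t)>0$, then either $z_e(t)=\max I_e$, or $e$ is gated and $z_e(t+1)=0$. For gated arcs, the last statement is asserted for $t\le T$.

Only the grid arcs have time-dependent parameters, namely $r_e=c_t$.

*Proof.* The arcs (5) already satisfy 3). For each battery, add a node $i'$ and the following arcs, all with $b_e=0$. Omit the third arc if $\rho=1$, and put $w=0$ in that case.

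| Arc | Flow | $r_e$ | $I_e$ |
|---|---|---|---|
| ground $\to i$, gated | $u^-$ | $2a^d$ | $[0,\bar p^d]$ |
| $i\to i'$ | $u^+$ | $2a^c$ | $[0,\bar p^c]$ |
| $i'\to$ ground | $w$ | $r^0-2a^c$ | $[0,\bar w]$ |
| $i'\to$ ground, gated | $u^+-w$ | $0$ | $[0,\infty)$ |

The first arc satisfies 3) by Lemma 2. Indeed, if it has $\nu_e>0$ below its power limit, the battery is empty at the next step.

If $\pi_i\ge0$ or $u=\psi(\pi_i)$, put $\pi_{i'}=0$ and $w=0$. The other three arcs then satisfy 3).

In the remaining case, $\pi_i<0$ and $\psi_0\le u<\psi$. Put $\pi_{i'}=\pi_i+2a^cu<0$, and let $w$ be given by (5). The second and third arcs satisfy 3). The inequality $u\ge\psi_0$ gives $w\le u$, with equality when $u=\psi_0$.

The last arc now has $\nu_e>0$, and the battery is full at $t+1$. It remains to check that a full battery has zero flow on this arc. This is clear if its price is nonnegative or $\bar p^c=0$. Otherwise $u=\psi_0<\psi$, so $w=u$.

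The number of arcs is at most $6N+|\mathcal E|+1\le2n$. ∎

A *cycle* is the signed incidence vector $\zeta$ of a simple cycle of the network, which may pass through ground. It satisfies $A\zeta=0$. A signed cycle or path *conforms* to a vector $d$ if $\zeta_e\ne0$ implies $\zeta_ed_e>0$. We use two standard facts.

- Every $d$ is a nonnegative combination of conforming cycles and conforming simple paths, with total path weight at most $\|Ad\|_1$. This is flow decomposition [11, Ch. 3].
- A feasible system of linear inequalities in at most $m$ variables, with coefficients in $\{0,\pm1\}$ and right-hand sides bounded by $b$ in absolute value, has a solution bounded by $m!\,b$ in each coordinate. This follows from Cramer's rule on a minimal face [12, Chs. 8 and 10].

The next lemma is the main step. It uses the second fact to replace the true marginal costs by small ones, in the spirit of Hoffman [13] and of Frank and Tardos [14].

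**Lemma 6.** Consider a network with at most $m$ arcs and with $r_e\ge0$. Let $z^1,\dots,z^k,z^{k+1}=z^1$ be flows, and put $d^j=z^{j+1}-z^j$. Suppose that

$$\sum_e(b_e+r_ez_e^j)\zeta_e\ge0\quad\text{for every $j$ and every cycle $\zeta$ conforming to $d^j$}.\tag{8}$$

Let $H=(m+2)!$ and $W=\sum_j\|Ad^j\|_1$. Then every arc with $r_e>0$ satisfies

$$\sum_j|d_e^j|\le(1+4kH)^mW.$$

*Proof.* Put $T_e=\sum_j|d_e^j|$ and $R=\max_er_eT_e$. If $R=0$, there is nothing to prove.

Consider the following system in the unknown $\theta$, with one inequality for each pair $(j,\zeta)$ in (8):

$$\zeta^{\mathsf T}\theta\ge-\sum_er_e(z_e^j-z_e^1)\zeta_e.$$

It is solved by $\theta_e=b_e+r_ez_e^1$, and its right-hand sides are at most $mR$ in absolute value. It therefore has a solution $\tilde\theta$ with $\|\tilde\theta\|_\infty\le m!\,mR$.

Define $g_e^j=\tilde\theta_e+r_e(z_e^j-z_e^1)$. The vector $g^j$ has nonnegative inner product with each cycle conforming to $d^j$. Also $m\|g^j\|_\infty\le HR$. Flow decomposition gives

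$$(g^j)^{\mathsf T}d^j\ge-HR\,\|Ad^j\|_1.$$

Since the sequence is closed, $\sum_j(g^j)^{\mathsf T}d^j=-\frac12\sum_er_e\sum_j(d_e^j)^2$. For an arc $e$ attaining $R$, the Cauchy–Schwarz inequality now yields

$$\frac{r_eT_e^2}{2k}\le HRW=Hr_eT_eW,\qquad\text{so}\qquad T_e\le2kHW.$$

Delete this arc. Hypothesis (8) persists, because cycles of the smaller network are cycles of the original one. The new value of $W$ is at most $W+2T_e\le(1+4kH)W$. Repeat until $R=0$, which takes at most $m$ deletions. ∎

*Proof of Theorem 1.* Use the network of Lemma 5.

*Step 1: freezing the grid coefficient.* For a window $[t_0,t_1]$, put $V=\sum_{t_0\le t<t_1}v_t$, and let $\hat c$ be the largest $c_t$ in the window. Obtain $\hat z(t)$ from $z(t)$ by recomputing the grid flows from (5), with the same prices and with $r_e=\hat c$. For $0<\alpha\le1$ and any closed interval $I$,

$$|[\alpha y]_I-[y]_I|\le(1-\alpha)|[y]_I|.$$

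Hence $\|\hat z(t)-z(t)\|_1\le2Q\ln(\hat c/c_t)\le V/2$. By the definition of $v_t$, we also have $\|A\hat z(t)-Az(t_0)\|_1\le V$. The flows $\hat z(t)$ satisfy Lemma 5, item 3, with parameters that are constant in the window.

*Step 2: admissible transitions.* Let $Z(t)$ be the set of gated arcs with zero flow at time $t$. It takes at most $K=3^N$ values. For $t\le T$, write $t\to t'$ if $Z(t')=Z(t+1)$.

Suppose that $t\to t'$ and that both times lie in the window. Lemma 5 gives

$$\nu_e(t)\big(\hat z_e(t')-\hat z_e(t)\big)\le0$$

on every arc. For a cycle $\zeta$ conforming to $\hat z(t')-\hat z(t)$, we have $\zeta^{\mathsf T}A^{\mathsf T}\pi(t)=0$, and so

$$\sum_e(b_e+r_e\hat z_e(t))\zeta_e=-\sum_e\nu_e(t)\zeta_e\ge0.$$

Every closed walk for the relation $\to$ within the window therefore satisfies (8).

*Step 3: times whose pattern recurs.* Let $t^+$ be the first time in $[t+2,T+1]$ with $Z(t^+)=Z(t)$, and suppose that it exists. We construct a short closed walk that begins with $t\to t+1$.

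Start from $\tau=t+1$. If $Z(\tau+1)=Z(t)$, close the walk by $\tau\to t$. Otherwise, go to the last time in $(\tau,t^+)$ whose pattern is $Z(\tau+1)$, and repeat from there. The patterns reached after $t+1$ are distinct and differ from $Z(t)$. The walk thus has length $k\le K+1$.

Apply Step 1 and Lemma 6 on the window $[t,t^+]$, where $W\le2kV$. With $\Lambda=(1+4(K+1)H)^m$, every arc with $r_e>0$ satisfies

$$|z_e(t+1)-z_e(t)|\le\big(2(K+1)\Lambda+1\big)\sum_{t\le\tau<t^+}v_\tau.\tag{9}$$

If a pattern occurs at times $t_1<t_2<\cdots$, then $t_j^+\le t_{j+2}$ whenever $t_{j+2}$ exists. Each $\tau$ consequently lies in at most two intervals $[t,t^+)$ per pattern, and in at most $2K$ altogether.

*Step 4: the remaining times.* There are at most $2K$ times $t\le T$ for which $t^+$ does not exist. For such a time, use the window $[t,t+1]$ and delete all gated arcs. In the remaining network, the computation in Step 2 applies to any two times. Lemma 6 therefore applies to the closed sequence $\hat z(t),\hat z(t+1)$, with $W\le2(2v_t+P)$. The deleted flows change by at most $P$. Hence every arc with $r_e>0$ satisfies

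$$|z_e(t+1)-z_e(t)|\le(4\Lambda+1)v_t+2\Lambda P.\tag{10}$$

*Step 5: summation.* Adding (9) and (10) over $t$ gives, for every arc with $r_e>0$,

$$\operatorname{Var}(z_e)\le\big[2K\big(2(K+1)\Lambda+1\big)+4\Lambda+1\big]V_T+4K\Lambda P.$$

Each trade appears twice in $x^{net}$, so $\Psi_T\le2\sum_{e:r_e>0}\operatorname{Var}(z_e)$. Since $m\le2n$ and $N\le n$, we have $\log\Lambda=O(n^2\log n)$. This proves the bound on $\Psi_T$, with $\Gamma_n\ge1$. The bound on $\Phi_T$ follows from Lemma 3. ∎

## References

[1] Y. Xie, Z. Wang, J. Z. F. Pang, B. Yang, and X. Guan, "Distributed online generalized Nash equilibrium tracking for prosumer energy trading games," arXiv:2210.02323, 2022.

[2] G. Belgioioso, W. Ananduta, S. Grammatico, and C. Ocampo-Martinez, "Operationally-safe peer-to-peer energy trading in distribution grids: A game-theoretic market-clearing mechanism," *IEEE Trans. Smart Grid*, vol. 13, no. 4, pp. 2897–2907, 2022.

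[3] K. Lu, G. Li, and L. Wang, "Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments," *IEEE Trans. Autom. Control*, vol. 66, no. 5, pp. 2289–2296, 2021.

[4] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Decentralized online learning for noncooperative games in dynamic environments," arXiv:2105.06200, 2021.

[5] M. Bianchi, E. Benenati, and S. Grammatico, "Linear convergence in time-varying generalized Nash equilibrium problems," arXiv:2304.09593, 2023.

[6] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, S. Bolognani, R. S. Smith, J. Lygeros, and F. Dörfler, "Online feedback equilibrium seeking," arXiv:2210.12088, 2022.

[7] L. Zhao and W. Zhang, "Stability analysis of multi-period electricity market with heterogeneous dynamic assets," arXiv:1703.10267, 2017.

[8] P. Krejčí and A. Vladimirov, "Lipschitz continuity of polyhedral Skorokhod maps," *Z. Anal. Anwend.*, vol. 20, no. 4, pp. 817–844, 2001.

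[9] J. Glimm, "Solutions in the large for nonlinear hyperbolic systems of equations," *Comm. Pure Appl. Math.*, vol. 18, pp. 697–715, 1965.

[10] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Math. Program.*, vol. 5, pp. 255–266, 1973.

[11] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*. Prentice Hall, 1993.

[12] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[13] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, pp. 263–265, 1952.

[14] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, no. 1, pp. 49–65, 1987.
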